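\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\TV}{\mathrm{TV}}

\title{Sampling Strategies for Network Lasso\\ That Compete with a Cluster-Aware Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso recovers a clustered graph signal if the sampled nodes satisfy a flow condition, the network compatibility condition (NCC). This condition depends on the unknown clusters, so a learner cannot use it directly to decide where to sample. We show that not knowing the clusters costs only polylogarithmic factors. Consider any connected graph with $N$ nodes and polynomially bounded weight ratios, and suppose that some unknown set of $m$ nodes satisfies the NCC with a constant $L>1$. We give a polynomial-time adaptive strategy that finds a sampling set on which the ordinary network Lasso is exact. It uses $m\,\mathrm{polylog}\,N$ label queries and $O(m\log N)$ counterexamples, however large the cluster boundaries are. With label queries alone, it reaches error rate $\varepsilon$ using $(m/\varepsilon)\,\mathrm{polylog}\,N$ labels, which is optimal up to logarithms in the worst case. If one node per cluster satisfies the NCC, then arbitrary seeds and polylogarithmically many queries recover any fixed number of clusters exactly. The strategy traces each error toward its cause by a random walk inside the set of wrongly labeled nodes.
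\end{abstract}

\section{Introduction}

Many datasets come with a similarity graph, while labels for their data points are expensive. The network Lasso \cite{HLB} fills in missing labels by minimizing total variation (TV). For binary labels it is closely related to the minimum cut rule of \cite{BC}. Mara and Jung \cite{MJ} showed that it is accurate when the sampled nodes can exchange enough flow with the cluster boundaries (see also \cite{JTM,JHM}). Their network compatibility condition (NCC) has a parameter $L$, the factor by which this flow exceeds the weights of the boundary edges.

The NCC tells an oracle that knows the clusters where to sample. The oracle may need very few nodes even when the boundary is huge, and these nodes may lie far from the boundary. The suggestion in \cite{MJ} is to locate the boundaries first with a clustering method, but no guarantee is given for this step. This leaves a basic question: \emph{if the oracle needs $m$ labels, how many does an efficient learner need?}

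In this paper, we show that $m$ times a polylogarithmic factor is enough, on every graph and for every $L>1$. For fixed $L$ and polynomially bounded weight ratios, our strategy runs in polynomial time and has the following guarantees with high probability.
\begin{itemize}
\item Suppose that, on request, it is shown a node at which the current estimate is wrong. Then $O(m\log N)$ such counterexamples and $m\,\mathrm{polylog}\,N$ label queries give exact recovery (Theorem~\ref{thm:main}).
\item With label queries alone, $m\,\mathrm{polylog}\,N+O(m\varepsilon^{-1}\log^2N)$ labels give error rate $\varepsilon$ under any distribution on the nodes (Corollary~\ref{cor:pac}). Order $m/\varepsilon$ is necessary (Proposition~\ref{prop:lower}).
\item If the oracle needs one node in each of $k$ clusters, then an arbitrary seed per cluster and $k\,\mathrm{polylog}\,N+O(k^2\log^2N)$ label queries give exact recovery (Corollary~\ref{cor:seed}).
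\end{itemize}
In all three cases the estimate is the unmodified network Lasso, applied to the original graph and to true labels.

The closest earlier work on adaptive sampling is \cite{Afshani} and the $S^2$ algorithm \cite{S2}. These methods find the boundary by bisecting paths, and their bounds grow linearly with its size. Online prediction bounds such as \cite{RST} grow with the resistance-weighted cut size. Our parameter $m$ is at most the number of boundary nodes, and it can equal $2$ when all these quantities are of order $N$ (Section~\ref{sec:examples}). The label selection methods of \cite{GB,CGVZ,CLM,JMP} choose nodes without looking at labels, and their error bounds are proportional to the cut weight. The random walk sampling of \cite{BJ} does not look at labels either. For binary signals, the halving algorithm \cite{Littlestone} needs only $O(m\log N)$ counterexamples, but it enumerates $N^{O(m)}$ candidates. We know of no earlier efficient method with a guarantee in terms of $m$.

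We use several known tools. These are R\"acke's hierarchical decompositions \cite{Racke,HHR}, which were applied to non-adaptive label selection in \cite{JMP}, the greedy rule for submodular functions \cite{NWF}, and Cheeger's inequality for killed chains \cite{LS}. The query model, and the simulation of counterexamples by random draws, are due to Angluin \cite{Angluin}. The new ingredient is a random walk on the error set of the network Lasso. We show that the NCC forces this walk to reach, in polylogarithmically many steps, a region that the oracle samples and the learner has not yet sampled enough.

\textbf{Outline.} Section~\ref{sec:setup} formulates the problem and the benchmark. Section~\ref{sec:strategy} describes the strategy and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} gives an example and a lower bound.

\section{Problem Formulation}\label{sec:setup}

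The data graph $G=(V,E,W)$ is known, undirected and connected. It has $N\ge2$ nodes and positive weights $W_e$, and we put $\Omega=\sum_eW_e/\min_eW_e$. For disjoint $S,S'\subseteq V$, let $w(S,S')$ be the total weight of the edges between them, and let $b(S)=w(S,V\setminus S)$. An edge \emph{leaves} $S$ if it has exactly one endpoint in $S$. An \emph{arc} $(i,j)$ is an oriented edge with tail $i$ and weight $W_{i,j}$. It leaves $S$ if $i\in S$ and $j\notin S$.

The labels form an unknown graph signal $x:V\to\mathbb R$, and a \emph{query} at node $i$ returns $x[i]$. The \emph{level sets} of $x$ are the node sets $\{x>t\}$ and $\{x\le t\}$, for $t\in\mathbb R$.

\subsection{Learning Graph Signals}

Given the labels on a nonempty sampling set $U$, the network Lasso of \cite{MJ} is
\begin{equation}\label{eq:nlasso}
\hat x\in\arg\min_z\ \sum_{i\in U}|z[i]-x[i]|+\lambda\|z\|_{\TV},
\qquad \|z\|_{\TV}=\sum_{\{i,j\}\in E}W_{i,j}|z[i]-z[j]|.
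\end{equation}
We fix $0<\lambda<1/\max_ib(\{i\})$. Resetting a sampled value to its label then strictly lowers the objective. So the solutions of \eqref{eq:nlasso} are the signals of least TV that agree with $x$ on $U$.

The solutions form a compact polytope. It is closed under pointwise maxima and minima, because $\|z\vee z'\|_{\TV}+\|z\wedge z'\|_{\TV}\le\|z\|_{\TV}+\|z'\|_{\TV}$. Hence there is a smallest solution $\hat x^-$ and a largest solution $\hat x^+$, and both can be found by linear programming. The set of nodes at which some solution is wrong is
\[
\Err(U)=\{\hat x^-<x\}\cup\{\hat x^+>x\}.
\]
A \emph{counterexample} is a node of $\Err(U)$. If $\Err(U)$ is empty, then $x$ is the unique solution of \eqref{eq:nlasso}.

\subsection{The Oracle}

Let $x$ be constant on the clusters of a partition of $V$. An edge joining two clusters is a \emph{boundary edge}. A set $M$ satisfies the NCC of \cite{MJ} with parameter $L$ if, for every orientation of the boundary edges, there is a flow that
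\begin{itemize}
\item carries exactly $LW_e$ along each boundary edge $e$,
\item carries at most $W_e$ on each other edge $e$, and
\item is conserved at every node outside $M$.
\end{itemize}
The demands at the nodes of $M$ are also bounded in \cite{MJ}, but we do not need that bound. We compete with a larger class of sampling sets.

\begin{definition}
A nonempty set $M\subseteq V$ is \emph{$L$-stable} for $x$ if, for every level set $H$ of $x$ and every $S\subseteq V\setminus(H\cup M)$,
\begin{equation}\label{eq:stable}
w(S,H)\le \frac{b(S)}{L+1}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stable}
Let $L>1$. A nonempty set $M$ is $L$-stable for $x$ in each of the following cases.
\begin{enumerate}
\item[(a)] $M$ satisfies the NCC with parameter $L$.
\item[(b)] For all weights $W'$ with $W_e\le W'_e\le LW_e$, the signal $x$ has least TV under $W'$ among the signals that agree with it on $M$.
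\item[(c)] $M$ contains both endpoints of every edge across which $x$ changes.
\end{enumerate}
\end{lemma}

Case (b) is a form of Bilu--Linial stability \cite{BL}. It shows that the oracle may use any sampling set whose success survives, say, a one percent change in the weights. The learner is given $L>1$, but neither $M$ nor its size. We write
\[
\gamma=\frac12-\frac1{L+1}>0.
\]

\section{An Adaptive Sampling Strategy}\label{sec:strategy}

\subsection{Cells}

A \emph{hierarchy} is a rooted tree whose vertices, called \emph{cells}, are nonempty subsets of $V$. The root is $V$, the leaves are the singletons, and each internal cell is partitioned by its two or more children. We write $B^\uparrow$ for the parent of $B$. The hierarchy has \emph{height} $h$ if every node lies in at most $h$ internal cells. It has \emph{quality} $\alpha\ge1$ if every $S\subseteq V$ has a $\{0,1\}$-valued function $\sigma$ on the cells with
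\begin{equation}\label{eq:quality}
\sigma(\{i\})=1_S(i)\ \text{ for all } i,\qquad
\cost(\sigma):=\sum_{B\ne V}b(B)\,|\sigma(B)-\sigma(B^\uparrow)|\le\alpha\, b(S).
\end{equation}

We use the following published result \cite{HHR}, which builds on \cite{Racke}, and we invoke it only for $\Omega\le N^{O(1)}$. One can compute in polynomial time a hierarchy with
\begin{equation}\label{eq:hhr}
h=O(\log N),\qquad \alpha=O(\log^2N\log\log N)
\end{equation}
that has this property: if the tree edge above each cell $B$ has capacity $b(B)$, then all demands between leaves that are routable in the tree are routable in $G$ with congestion $\alpha$. The max-flow min-cut theorem in the tree then gives \eqref{eq:quality}.

From now on we fix any hierarchy of height $h$ and quality $\alpha$. For a failure probability $\delta\in(0,1)$, put
\[
\phi=\frac{\gamma}{120h\alpha},\qquad \kappa=\Big\lceil\frac h\phi\Big\rceil,\qquad
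T=\Big\lceil\frac4{\phi^2}\ln\frac{8\kappa Nh\Omega}{\delta}\Big\rceil,
\]
and let $\ell$ be the least odd integer that is at least $18\ln(4N/\delta)$.

\emph{Medians.} For an internal cell $A$, define a measure supported on $A$ by
\[
\mu_A(S)=\sum_{B\text{ child of }A}w(S\cap B,V\setminus B),\qquad |\mu_A|=\mu_A(V)=\sum_{B\text{ child of }A}b(B).
\]
Thus $\mu_A(S)$ is the weight of the arcs that have their tail in $S$ and leave a child of $A$. Let $y_A$ be the median label of $\ell$ independent nodes drawn from $\mu_A/|\mu_A|$. It is computed when first needed and then stored. These $\ell$ nodes are not added to $U$.

\emph{Refinement.} For a cell $B\neq V$ and $Y\subseteq V$, let $e_B(Y)$ be the least value of $\sum_{B'}b(B')$ over families of cells $B'\subseteq B$ that cover $Y\cap B$. For internal $A$, let $c_A(Y)=\sum_{B\text{ child of }A}e_B(Y)$. These numbers are computed by the recursion
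\begin{equation}\label{eq:rec}
e_{\{i\}}(Y)=b(\{i\})1_Y(i),\qquad e_B(Y)=\min\{b(B),c_B(Y)\}\quad\text{for internal }B.
\end{equation}
To \emph{refine} an internal cell $A$ is to add to $U$ a node $i\in A$ that maximizes $c_A(U\cup\{i\})$. To refine a leaf $\{i\}$ is to add $i$ to $U$. A cell is \emph{touched} if it meets $U$. In particular, the root and all refined cells are touched.

\subsection{A Walk on the Error Set}\label{sec:walk}

A \emph{view} consists of a sign and a threshold. For the positive sign, put $\hat x=\hat x^-$, let the threshold $t$ be a value of $\hat x$, and define the error set
\[
D=\{x>t\}\cap\{\hat x\le t\}.
\]
For the negative sign, do the same with $(-x,-\hat x^+,-y_A)$ in place of $(x,\hat x^-,y_A)$. By symmetry, we describe and analyze only the positive sign. The set $D$ is disjoint from $U$. Every counterexample $v$ lies in $D$ for a view that the learner can read off from $x[v]$, namely the appropriate sign and $t=\hat x[v]$. The learner does not know $D$, but it can test membership with one query.

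\emph{Colors.} Fix a view. A leaf $\{i\}$ is \emph{red} if $i\in D$. An internal cell $A$ is \emph{red} if $y_A>t$ and $\mu_A(\{\hat x>t\})\le|\mu_A|/6$. All other cells are \emph{blue}. Touched leaves are blue. Let $\mathcal B$ be the family of touched cells $B\ne V$ whose color differs from that of $B^\uparrow$. Let $E_\star$ be the set of edges that leave at least one member of $\mathcal B$. It is nonempty exactly when some touched cell is red.

\emph{States.} Let $P(i)$ be the smallest touched cell that contains the node $i$. Each $i\in D$ has a \emph{state}:
\begin{itemize}
\item if $P(i)$ is red, the state of $i$ is a special symbol $\star$;
\item if $P(i)$ is blue, the state of $i$ is the largest red cell $A$ with $i\in A\subsetneq P(i)$.
\end{itemize}
The cell in the second case exists because $\{i\}$ is red and untouched. Such a \emph{cell state} $A$ is untouched, its parent is blue, and all nodes of $D\cap A$ have state $A$. Hence the cell states are pairwise disjoint. The walk runs on the cell states, together with $\star$ if $E_\star\neq\emptyset$.

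\emph{Steps.} In each step the walk stays put with probability $1/2$. Otherwise it draws an arc $(i,j)$, with probability proportional to its weight, as follows.
\begin{itemize}
\item At a cell state $A$, it draws among the arcs leaving $A$. If $i\in D$ and $\{i,j\}\in E_\star$, it moves to $\star$. If $i,j\in D$ and $\{i,j\}\notin E_\star$, it moves to the state of $j$. Otherwise it stays.
\item At $\star$, it draws among both orientations of the edges in $E_\star$. If $i\in D$, it moves to the state of $i$. Otherwise it stays.
\end{itemize}
The walk \emph{visits} both endpoints of each drawn arc. A step needs only the labels of these endpoints and the medians of the cells that contain them or are touched.

\medskip\noindent\textbf{Algorithm 1.} Start from a nonempty set $U$ and repeat the following.
\begin{enumerate}
\item Obtain the labels on $U$ and the medians of the touched internal cells. Compute $\hat x^-$ and $\hat x^+$.
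\item If some touched cell is red in some view, fix such a view and run the walk for $T$ steps from $\star$.
\item Otherwise, request a counterexample $v$. If none is supplied, return $U$. Else fix the view with $v\in D$, declare $v$ visited, and run the walk for $T$ steps from the state of $v$.
\item For each visited node, refine every cell that contains it.
\end{enumerate}

\subsection{Recovery Guarantees}

\begin{theorem}\label{thm:main}
Let $L>1$, and let $x$ be any graph signal that has an $L$-stable set of $m$ nodes. Start Algorithm~1 from at most $m$ nodes, and let the counterexamples be supplied by any rule. With probability at least $1-\delta$, the algorithm stops after at most $\kappa m(h+1)$ walks, receives at most $mh$ counterexamples, and queries at most
\[
Q=O\Big(m\,\frac{h^7\alpha^3}{\gamma^3}\,\log^2\frac{\alpha N\Omega}{\gamma\delta}\Big)
\]
labels. If a counterexample is supplied whenever one exists, then $x$ is the unique solution of the network Lasso \eqref{eq:nlasso} for the returned sampling set.
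\end{theorem}

Each iteration solves a constant number of linear programs and performs $\mathrm{poly}(N,T,\ell)$ further operations. For fixed $L$, $\Omega\le N^{O(1)}$ and $\delta=1/N$, the hierarchy \eqref{eq:hhr} gives polynomial time, $O(m\log N)$ counterexamples and $Q=O(m\log^{16}N)$. We have not tried to optimize the exponent. The bounds depend neither on the size of the boundary nor on the sizes of the clusters.

The next two results need no outside source of counterexamples.

\begin{corollary}\label{cor:pac}
In the setting of Theorem~\ref{thm:main}, let $\pi$ be a distribution on $V$ from which the learner can draw nodes, and let $\varepsilon>0$. With probability at least $1-2\delta$, the learner finds a sampling set $U$ with $\pi(\Err(U))\le\varepsilon$ using at most
\[
Q+(mh+1)\big\lceil\varepsilon^{-1}\ln(N/\delta)\big\rceil
\]
label queries.
\end{corollary}

\begin{corollary}\label{cor:seed}
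Let $L>1$. Suppose that $x$ takes $k\ge2$ values and has an $L$-stable set with exactly one node of each value. The learner is given one arbitrary node of each value. With probability at least $1-2\delta$, it finds a sampling set for which $x$ is the unique solution of \eqref{eq:nlasso}, using at most
\[
Q+O\big(k^2h\gamma^{-1}\log(N/\delta)\big)
\]
label queries, where $Q$ is taken with $m=k$.
\end{corollary}

The flow condition of \cite{JHM} asks that one suitably connected node be sampled in each cluster. For clusters with distinct values, Corollary~\ref{cor:seed} says that it is enough for such nodes to exist. If each value is taken on at least $\beta N$ nodes, then $\lceil\beta^{-1}\ln(k/\delta)\rceil$ uniformly random nodes contain the seeds with probability at least $1-\delta$.

\section{Proofs}\label{sec:proofs}

\subsection{Error Sets Are Tied to the Oracle's Nodes}

\begin{lemma}\label{lem:half}
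Let $z$ have least TV among the signals that agree with it on a set $Y$. If $H$ is a level set of $z$ and $S\subseteq V\setminus(H\cup Y)$, then $w(S,H)\le b(S)/2$.
\end{lemma}
\begin{proof}
By symmetry, let $H=\{z>t\}\neq\emptyset$. Put $a=\min_Hz-t>0$ and $g=z-a1_H$. Then $g\ge t$ on $H$ and $g\le t$ elsewhere, so $\|z\|_{\TV}=\|g\|_{\TV}+a\,b(H)$. The signal $z+a1_S=g+a1_{H\cup S}$ agrees with $z$ on $Y$ and has TV at most $\|g\|_{\TV}+a\,b(H\cup S)$. Hence $0\le b(H\cup S)-b(H)=b(S)-2w(S,H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $H$ and $S$ as in \eqref{eq:stable}.

(a) Let $\beta_S$ be the weight of the boundary edges that leave $S$, and orient all of them into $S$. Flow conservation on $S$ gives $L\beta_S\le b(S)-\beta_S$. All edges between $S$ and $H$ are boundary edges, so $w(S,H)\le\beta_S\le b(S)/(L+1)$.

(b) Multiply the weights of the edges leaving $H$ by $L$ and apply Lemma~\ref{lem:half}. This gives $2Lw(S,H)\le b(S)+(L-1)w(S,H)$, which is \eqref{eq:stable}.

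(c) Here $w(S,H)=0$.
\end{proof}

From now on, $M$ is a fixed $L$-stable set of $m$ nodes.

\begin{lemma}\label{lem:anchor}
In every view, each $S\subseteq D\setminus M$ satisfies
\begin{equation}\label{eq:anchor}
w(S,D\setminus S)\ge\gamma\,b(S).
\end{equation}
In particular, if $D$ is nonempty, then it contains a node of $M\setminus U$.
\end{lemma}
\begin{proof}
We have $V\setminus D=\{x\le t\}\cup\{\hat x>t\}$. The edges from $S$ to the first set weigh at most $b(S)/(L+1)$, by \eqref{eq:stable}. Those to the second set weigh at most $b(S)/2$, by Lemma~\ref{lem:half} and $D\cap U=\emptyset$. This proves \eqref{eq:anchor}. If $D$ misses $M$, then taking $S=D$ gives $b(D)=0$. Since $G$ is connected and $D\neq V$, this forces $D=\emptyset$.
\end{proof}

\subsection{Properties of Cells}

For an internal cell $A$ we have $b(A)\le|\mu_A|$. If $B\subsetneq A$ is a cell, then an arc that has its tail in $B$ and leaves a child of $A$ also leaves $B$. Therefore
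\begin{equation}\label{eq:mu}
\mu_A(B)\le b(B)\qquad\text{for all cells }B\subsetneq A.
\end{equation}
Now let $\sigma$ be a $\{0,1\}$-valued function on the cells that equals $1_S$ on the leaves. Every $i\in A$ with $1_S(i)\ne\sigma(A)$ lies in a cell $B\subsetneq A$ with $\sigma(B)\ne\sigma(B^\uparrow)$. Each $B$ lies strictly inside at most $h$ cells. So \eqref{eq:mu} gives
\begin{equation}\label{eq:mismatch}
\sum_{A\text{ internal}}\mu_A\big(\{i:1_S(i)\ne\sigma(A)\}\big)\le h\,\cost(\sigma).
\end{equation}

Call the medians \emph{accurate} if, for every internal $A$, both $\{x\ge y_A\}$ and $\{x\le y_A\}$ have $\mu_A$-measure at least $|\mu_A|/3$.

\begin{lemma}\label{lem:colors}
The medians are accurate with probability at least $1-\delta/2$. If they are, then for every $U$, every view and every internal cell $A$,
\begin{equation}\label{eq:colors}
A\text{ red}\ \Rightarrow\ \mu_A(D)\ge|\mu_A|/6,\qquad
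A\text{ blue}\ \Rightarrow\ \mu_A(V\setminus D)\ge|\mu_A|/6.
\end{equation}
\end{lemma}
\begin{proof}
We may think of all medians as drawn in advance. The nodes $i$ with $\mu_A(\{x\ge x[i]\})<|\mu_A|/3$ form a set of measure less than $|\mu_A|/3$. If $\mu_A(\{x\ge y_A\})<|\mu_A|/3$, then at least half of the $\ell$ draws fall in this set. By Hoeffding's inequality, this has probability at most $e^{-\ell/18}$. A union bound over the two sides and the fewer than $N$ internal cells proves the first claim.

If $A$ is red, then $\mu_A(D)\ge\mu_A(\{x>t\})-\mu_A(\{\hat x>t\})\ge(\frac13-\frac16)|\mu_A|$. If $A$ is blue, then $\mu_A(\{x\le t\})\ge|\mu_A|/3$ or $\mu_A(\{\hat x>t\})>|\mu_A|/6$, and both sets are disjoint from $D$.
\end{proof}

Call an internal cell $A$ \emph{saturated} if $c_A(U\cup M)-c_A(U)\le c_A(U)/\kappa$.

\begin{lemma}\label{lem:greedy}
An internal cell $A$ that meets $M$ and has been refined at least $\kappa|M\cap A|$ times is saturated.
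\end{lemma}
\begin{proof}
Sums of monotone submodular functions, and their minima with a constant, are monotone submodular. By \eqref{eq:rec}, so is $c_A$, and it depends only on the nodes in $A$. Since $U$ only grows, the increases of $c_A$ at the refinements of $A$ sum to at most the current value $c_A(U)$. One of them is therefore at most $c_A(U)/(\kappa|M\cap A|)$. At that refinement no node had a larger marginal gain. By submodularity none has a larger gain now, and the gain of $M$ is at most $|M\cap A|$ times this bound.
\end{proof}

\begin{lemma}\label{lem:facts}
The following hold in every view.
\begin{enumerate}
\item[(a)] If $A$ is touched, $i\in A$, and $P(i)$ and $A$ have different colors, then $i\in B\subsetneq A$ for some $B\in\mathcal B$.
\item[(b)] If $\{i,j\}\in E\setminus E_\star$, then $P(i)$ and $P(j)$ have the same color.
\item[(c)] An edge of $E_\star$ with an endpoint in an untouched cell leaves that cell.
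\end{enumerate}
\end{lemma}
\begin{proof}
(a) All cells between $P(i)$ and $A$ are touched, and the color changes somewhere along this chain.

(b) Let $A$ be the smallest cell that contains $i$ and $j$. If $A$ is untouched, then $P(i)=P(j)$. Otherwise $P(i)$ and $P(j)$ both have the color of $A$, since if not, (a) gives a member of $\mathcal B$ that contains exactly one of $i$ and $j$.

(c) The edge leaves a touched cell $B$. An untouched cell containing both endpoints would meet $B$ without lying inside $B$. It would therefore contain $B$, which is impossible.
\end{proof}

\subsection{The Walk Finds a Useful Cell}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:walk}
Assume that the medians are accurate, and fix $U$ and a view. Let $\mathcal O$ be a family of cells, each meeting $M$, such that
\begin{enumerate}
\item[(i)] every untouched cell that meets $M$ belongs to $\mathcal O$, and
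\item[(ii)] every red cell that meets $M$ and is not in $\mathcal O$ is saturated.
\end{enumerate}
Let $X=\bigcup\mathcal O$. A walk started as in Algorithm~1 visits no node of $X$ with probability at most $2\sqrt\Omega\,e^{-T\phi^2/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a killed reversible chain.} Let $d(q)$ be the total weight of the arcs that can be drawn at the state $q$. Thus $d(A)=b(A)$ for a cell state $A$, and $d(\star)=2\sum_{e\in E_\star}W_e$. For a set of states $\mathcal S$, let $d(\mathcal S)=\sum_{q\in\mathcal S}d(q)$.

The arcs that lead from a state $q$ to another state $q'$ have the same total weight as those that lead back. For two cell states, this is the weight of the edges outside $E_\star$ between their parts in $D$. For $\star$ and a cell state $A$, it is the weight of the arcs on $E_\star$ with tail in $D\cap A$. Here we use Lemma~\ref{lem:facts}(b) and (c).

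A cell state that meets $X$ either lies in a member of $\mathcal O$ or contains one. In the second case it meets $M$, so it belongs to $\mathcal O$ by (i). In both cases it is contained in $X$. Let $\mathcal N$ consist of the cell states disjoint from $X$, together with $\star$ if that state is present. By (i), the cell states in $\mathcal N$ contain no node of $M$.

Kill the walk when it is at a state outside $\mathcal N$, or when it draws at $\star$ an arc with tail in $X$. A killed walk has visited $X$. Killing does not affect the moves between distinct states of $\mathcal N$.

Fix $\mathcal S\subseteq\mathcal N$. Let $\eta$ be the total weight, summed over the states of $\mathcal S$, of the arcs that kill the walk or take it out of $\mathcal S$. Steps 2--4 prove that
\begin{equation}\label{eq:cond}
\eta\ge\phi\,d(\mathcal S).
\end{equation}
If $V\in\mathcal O$, then $\mathcal S\subseteq\{\star\}$ and $\eta=d(\mathcal S)$. So assume that $V\notin\mathcal O$.

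\emph{Step 2: two bounds by $\eta$.} Let $S$ be the set of nodes of $D$ whose state is in $\mathcal S$. We claim that
\begin{equation}\label{eq:eta1}
w(S,D\setminus S)\le\eta.
\end{equation}
Consider an edge with $i\in S$ and $j\in D\setminus S$. If it is not in $E_\star$, then both nodes have cell states by Lemma~\ref{lem:facts}(b), and the arc $(i,j)$ leads out of $\mathcal S$. If it is in $E_\star$ and $\star\notin\mathcal S$, the arc $(i,j)$ leads to $\star$. If it is in $E_\star$ and $\star\in\mathcal S$, the arc $(j,i)$ leads from $\star$ out of $\mathcal S$. This proves \eqref{eq:eta1}.

Let $\tau(Y)$ be the weight of the arcs on $E_\star$ with tail in $Y$, so that $\tau(V)=d(\star)$. By the rule for steps at $\star$,
\begin{equation}\label{eq:eta2}
\tau(X)\le\eta\quad\text{and}\quad\tau(D\setminus S)\le\eta\qquad\text{if }\star\in\mathcal S.
\end{equation}

\emph{Step 3: cutting out the oracle's nodes.} We construct a family $\mathcal Z$ of cells that covers $M\cap S$, such that each of its cells lies in a member of $\mathcal O$ and
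\begin{equation}\label{eq:zeta}
\zeta:=\sum_{B\in\mathcal Z}b(B)\le\eta+\phi\,d(\mathcal S).
\end{equation}
All nodes of $M\cap S$ have state $\star$. So if $\star\notin\mathcal S$, we take $\mathcal Z=\emptyset$.

Let $\star\in\mathcal S$. The nodes of $M\cap S$ are not in $U$, so they lie in $X$ by (i). For a cell $F$, let $\mathcal B(F)$ consist of the maximal cells among the members of $\mathcal B$ contained in $F$. They are disjoint, so their $b$-values sum to at most $\tau(F)$.

Consider a maximal member $F$ of $\mathcal O$. Its parent $A$ meets $M$ and is not in $\mathcal O$, so $A$ is touched.
\begin{itemize}
\item Suppose that $A$ is blue. Every $i\in M\cap S\cap F$ has $P(i)$ red. By Lemma~\ref{lem:facts}(a), $\mathcal B(F)$ covers these nodes. Put $\mathcal B(F)$ into $\mathcal Z$, at a cost of at most $\tau(F)$.
\item Suppose that $A$ is red. Put into $\mathcal Z$ a cover of $(U\cup M)\cap F$ that attains $e_F(U\cup M)$.
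\end{itemize}
To bound the cost in the second case, note that $P(i)=\{i\}$ is blue for every $i\in U\cap A$. By Lemma~\ref{lem:facts}(a), $\mathcal B(F')$ covers $U\cap F'$ for every child $F'$ of $A$. Hence $e_{F'}(U)\le\tau(F')$ and $c_A(U)\le\tau(A)$. Moreover, $A$ is saturated by (ii). Summing over the maximal members $F$ of $\mathcal O$ that are children of $A$, and using monotonicity for the other children, we get
\[
\sum_Fe_F(U\cup M)\le\sum_Fe_F(U)+c_A(U\cup M)-c_A(U)\le\sum_F\tau(F)+\frac{\tau(A)}\kappa.
\]
The maximal members of $\mathcal O$ partition $X$, and $\sum_{A\text{ internal}}\tau(A)\le h\,d(\star)$. So $\zeta\le\tau(X)+h\,d(\star)/\kappa$. With \eqref{eq:eta2} and $h/\kappa\le\phi$, this gives \eqref{eq:zeta}.

Now put $Z=\bigcup\mathcal Z$ and $S'=S\setminus Z\subseteq D\setminus M$. By \eqref{eq:eta1}, $w(S',D\setminus S')\le\eta+\zeta$. Lemma~\ref{lem:anchor} gives $b(S')\le(\eta+\zeta)/\gamma$. By \eqref{eq:quality}, there is a function $\sigma$ that equals $1_{S'}$ on the leaves and has
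\begin{equation}\label{eq:Gamma}
\cost(\sigma)\le\Gamma:=\frac\alpha\gamma(\eta+\zeta).
\end{equation}
Note that $\eta+\zeta\le\Gamma/2$.

\emph{Step 4: comparing $\sigma$ with the colors.} Let $\mathcal R$ consist of the cell states in $\mathcal S$ and, if $\star\in\mathcal S$, of the members of $\mathcal B$ that lie in no member of $\mathcal O$. If $\star\in\mathcal S$, every edge of $E_\star$ leaves a member of $\mathcal R$ or has an endpoint in $X$. By \eqref{eq:eta2}, in either case
\begin{equation}\label{eq:vol}
d(\mathcal S)\le2\sum_{B\in\mathcal R}b(B)+2\eta.
\end{equation}
Every member of $\mathcal R$ differs in color from its parent. Call the members of $\mathcal R$ and their parents \emph{relevant}. No relevant cell lies in a member of $\mathcal O$. So a cell of $\mathcal Z$ that meets a relevant cell lies strictly inside it. Also, a red relevant cell either belongs to $\mathcal S$, or it is touched and $\star\in\mathcal S$.

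Call a relevant cell $A$ \emph{bad} if it is red with $\sigma(A)=0$, or blue with $\sigma(A)=1$. No leaf is bad. Indeed, the node of a blue leaf is outside $D\supseteq S'$. A red relevant leaf is untouched, so it belongs to $\mathcal S$ and its node is in $S\setminus X\subseteq S'$.

For bad $A$, put $\Delta_A=\mu_A(\{i:1_{S'}(i)\ne\sigma(A)\})$. We bound it from below using \eqref{eq:colors}.
\begin{itemize}
\item If $A$ is blue, then $\Delta_A\ge\mu_A(V\setminus D)\ge|\mu_A|/6$.
\item If $A\in\mathcal S$, then $D\cap A\subseteq S'$, so $\Delta_A\ge\mu_A(D)\ge|\mu_A|/6$.
\item If $A$ is red and touched, then $\star\in\mathcal S$ and $\Delta_A\ge|\mu_A|/6-\mu_A(D\setminus S)-\mu_A(Z)$.
\end{itemize}
Consider the last case. Every $i\in A\cap D\setminus S$ has $P(i)$ blue, so by Lemma~\ref{lem:facts}(a) it lies in a member of $\mathcal B$ strictly inside $A$. Thus every arc counted by $\mu_A(D\setminus S)$ is on $E_\star$. By \eqref{eq:eta2}, the terms $\mu_A(D\setminus S)$ sum to at most $h\,\tau(D\setminus S)\le h\eta$. By \eqref{eq:mu}, the terms $\mu_A(Z)$ sum to at most $h\zeta$. Together with \eqref{eq:mismatch} and \eqref{eq:Gamma}, this yields
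\[
\sum_{A\text{ bad}}|\mu_A|\le6h(\Gamma+\eta+\zeta)\le9h\Gamma.
\]

For each $B\in\mathcal R$, either $\sigma(B)\ne\sigma(B^\uparrow)$, or $B$ is bad, or $B^\uparrow$ is bad. Hence
\[
\sum_{B\in\mathcal R}b(B)\le\cost(\sigma)+2\sum_{A\text{ bad}}|\mu_A|\le19h\Gamma.
\]
By \eqref{eq:vol}, \eqref{eq:Gamma} and \eqref{eq:zeta},
\[
d(\mathcal S)\le39h\Gamma\le\frac{39h\alpha}\gamma\big(2\eta+\phi\,d(\mathcal S)\big)\le\frac{2\eta+\phi\,d(\mathcal S)}{3\phi}.
\]
Rearranging gives \eqref{eq:cond}.

\emph{Step 5: Cheeger's inequality.} Let $K$ be the substochastic matrix on $\mathcal N$ of a step in which an arc is drawn. By Step 1 it is self-adjoint for the inner product weighted by $d$. Add an absorbing state for killed walks, and let $c(q,q')$ be the weight of the arcs leading from $q\in\mathcal N$ to $q'\neq q$. Take $f\ge0$ on $\mathcal N$, extended by zero to the absorbing state. Applying \eqref{eq:cond} to the superlevel sets of $f^2$, and then Cauchy--Schwarz, gives
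\[
\phi\|f\|_d^2\le\sum_{\{q,q'\}}c(q,q')\,|f(q)^2-f(q')^2|\le\langle f,(I-K)f\rangle_d^{1/2}\,\big(2\|f\|_d^2\big)^{1/2}.
\]
The largest eigenvalue of $K$ has a nonnegative eigenvector, so it is at most $1-\phi^2/2$. The spectrum of $(I+K)/2$ therefore lies in $[0,1-\phi^2/4]$. A walk from $q_0\in\mathcal N$ survives $T$ steps with probability at most $\sqrt{d(\mathcal N)/d(q_0)}\,e^{-T\phi^2/4}$. Finally, $d(\mathcal N)\le4\sum_eW_e$ because the cell states are disjoint, and $d(q_0)\ge\min_eW_e$.
\end{proof}

\subsection{Proofs of the Recovery Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on accurate medians. Let $r_A$ be the number of times the cell $A$ has been refined, and call $A$ \emph{open} if $r_A<\kappa|M\cap A|$. The potential
\[
\Phi=\sum_A\max\{0,\kappa|M\cap A|-r_A\}
\]
starts at most at $R=\kappa m(h+1)$. Every untouched cell that meets $M$ is open.

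For a walk in step 2 of the algorithm, let $\mathcal O$ be the family of open cells. Then (i) holds. A red cell that meets $M$ and is not open is touched and hence internal, so (ii) holds by Lemma~\ref{lem:greedy}.

For a walk in step 3, let $\mathcal O$ be the family of untouched cells that meet $M$. Then (i) holds, and (ii) is vacuous because no touched cell is red.

Call a walk \emph{successful} if it visits $\bigcup\mathcal O$. By Lemma~\ref{lem:walk} and the choice of $T$, each walk fails with probability at most $\delta/(4\kappa Nh)$, given the past. Since $R\le2\kappa Nh$, with probability at least $1-\delta/2$ none of the first $R$ walks fails. Assume this event.

After a successful walk, step 4 refines an open cell, so $\Phi$ drops by at least one. If $\Phi=0$, then $M\subseteq U$, and $D=\emptyset$ in every view by Lemma~\ref{lem:anchor}. In that case no cell is red, by \eqref{eq:colors}, and no counterexample exists. So there are at most $R$ walks.

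After a successful walk in step 3, a previously untouched cell that meets $M$ becomes touched. At most $mh$ cells other than the root meet $M$. So there are at most $mh$ counterexamples.

Each walk visits at most $2T+1$ nodes and causes at most $(2T+1)(h+1)$ refinements. All visited nodes are added to $U$. Each node of $U$ costs one label, and at most $h\ell$ more for the medians of the cells containing it. The total is $O(RTh^2\ell)$, which is the stated bound $Q$.

The algorithm returns only when no counterexample is supplied, which proves the last claim. The two failure probabilities sum to at most $\delta$.
\end{proof}

Both corollaries generate counterexamples by random trials. Each counterexample is a new node of $U$, so there are at most $N$ requests in any run, and at most $mh+1$ on the event of Theorem~\ref{thm:main}. Suppose that, whenever $U$ is not yet satisfactory, a trial finds a counterexample with probability at least $\rho$. Answer each request with at most $\lceil\rho^{-1}\ln(N/\delta)\rceil$ independent trials. The algorithm then returns an unsatisfactory set with probability at most $\delta$.

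\begin{proof}[Proof of Corollary~\ref{cor:pac}]
A trial draws a node from $\pi$, queries it, and compares its label with $\hat x^-$ and $\hat x^+$. If $\pi(\Err(U))>\varepsilon$, it finds a counterexample with probability at least $\rho=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seed}]
Start from the $k$ seeds. A trial chooses $\hat x\in\{\hat x^-,\hat x^+\}$ and one of the $k$ label values $a$, both uniformly. The set $Y=\{\hat x=a\}$ contains one seed and misses the others. The trial draws an edge leaving $Y$, with probability proportional to its weight, and queries both endpoints.

Suppose that $\Err(U)\ne\emptyset$. By Lemma~\ref{lem:anchor}, $\hat x^-$ or $\hat x^+$ is wrong at some node $u\in M$. With probability at least $1/(2k)$, the trial chooses this solution and $a=x[u]$. Then put $C=\{x=a\}$ and $S=Y\cap C$. The set $S$ is nonempty, and it misses $M$ because $M\cap C=\{u\}$. Applying \eqref{eq:stable} to $\{x>a\}$ and to $\{x<a\}$ gives
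\[
w(S,C\setminus S)\ge\Big(1-\frac2{L+1}\Big)b(S)=2\gamma\,b(S).
\]
Every edge from $S$ to $C\setminus S$ leaves $Y$ and has an endpoint at which $\hat x$ is wrong. An edge that leaves $Y$ and has two correct endpoints runs from $S$ to $V\setminus C$. So the drawn edge has a wrong endpoint with probability at least $w(S,C\setminus S)/b(S)\ge2\gamma$. We may therefore take $\rho=\gamma/k$.
\end{proof}

\section{An Example and a Lower Bound}\label{sec:examples}

Join two nodes $u$ and $u'$ by $n$ internally disjoint paths, each with three edges of weights $2,1,2$. Let $x$ be $1$ on $u$ and its neighbors, and $0$ elsewhere. The set $\{u,u'\}$ satisfies the NCC with $L=2$. The boundary has $n$ edges and $2n=N-2$ nodes, and each boundary edge has effective resistance at least $1/2$. Bounds in terms of the boundary size or the resistance-weighted cut size are therefore of order $N$. Corollary~\ref{cor:seed} gives exact recovery with $\mathrm{polylog}\,N$ labels. Here the two good nodes happen to be recognizable by their degrees, but the corollary gives the same bound on every graph with polynomially bounded weight ratios in which two such nodes exist.

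The next result shows that Corollary~\ref{cor:pac} is optimal up to logarithmic factors. It also shows that exact recovery in general needs an aid such as counterexamples.

\begin{proposition}\label{prop:lower}
Let $m\ge2$ and $r\ge48$ be integers and put $\varepsilon=1/(2r)$. Consider the unweighted star with $(m-1)r$ leaves, and let $\pi$ be uniform on the leaves. Suppose that a randomized method makes at most $q$ label queries. Suppose also that it has error rate at most $\varepsilon$, with probability at least $1/2$, for every signal that has a set of $m$ nodes that is $L$-stable for all $L>1$. Then $q\ge(m-1)/(64\varepsilon)$.
\end{proposition}
\begin{proof}
Split the leaves into $g=m-1$ groups of size $r$. Mark one uniformly random leaf in each group, independently. Let $x$ be $1$ on the marked leaves and $0$ elsewhere. The center and the marked leaves form an $L$-stable set for all $L>1$, by Lemma~\ref{lem:stable}(c).

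When the method succeeds, it mislabels at most $g/2$ leaves. It then outputs $1$ on at most $3g/2$ leaves, and at least $g/2$ of these are marked. Append up to $3g/2$ queries at the leaves with output $1$. The extended method makes at most $q'=q+3g/2$ queries and finds at least $g/4$ marks in expectation.

On the other hand, a query in a group with fewer than $r/2$ earlier queries finds a new mark with conditional probability at most $2/r$. At most $2q'/r$ groups receive $r/2$ or more queries. So the expected number of marks found is at most $4q'/r$. Hence $q\ge g(r/16-3/2)\ge gr/32$.
\end{proof}

\section{Conclusions}

The flow conditions that certify the network Lasso can also be used to find a good sampling set. If some $m$ nodes satisfy the NCC with a constant $L>1$, then an efficient adaptive learner matches them up to polylogarithmic factors, given counterexamples or an error tolerance. The reason is that every error set is tied by flows to the oracle's nodes, so that a short walk inside it reveals where to sample next.

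Our logarithmic factors are large, and we make no claim about the practical performance of Algorithm~1. We have also assumed exact labels. For finitely many label values and independent noise on repeated queries, majority voting applies as in \cite{S2}. Persistent label noise and the borderline case $L=1$ are not covered by our analysis.

\end{document}
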